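# ASYMPTOTICALLY OPTIMAL CONVEX CELLS FOR A BIVARIATE HISTOGRAM: A TRAPEZOID THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** What shape should the cells of a histogram in the plane have, if any nonrandom partition into convex sets may be used? We answer this for the mean integrated squared error (MISE) and for twice continuously differentiable densities satisfying a tail condition. The optimal cell is a thin trapezoid, with parallel sides in the ratio 0.6422…, laid along the level curves like a shingle. This gives in closed form the coefficient of $n^{-4/7}$ in the least MISE. The shape is also necessary. Where the density is positive and its level curves are regular with nonzero curvature, every asymptotically optimal sequence of partitions consists, outside a set of vanishing probability, of cells close to these trapezoids in this arrangement.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on a closed convex set $I\subset\mathbb R^2$. Write $F$ for the distribution, $F_n$ for the empirical distribution and $|C|$ for the area of $C$. A *partition* is a finite or countable family of convex subsets of $I$ with positive areas and disjoint interiors, covering $I$ up to a null set. Let $\mathscr P$ be the class of all partitions.

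For $Q\in\mathscr P$ the histogram is $H_n(z|Q):=F_n(C)/|C|$ for $z\in C\in Q$, and its risk is

$$\mathrm{MISE}(n,Q):=E\int_I\big(H_n(z|Q)-f(z)\big)^2dz. \tag{1.1}$$

Put $f_C:=F(C)/|C|$, which is zero if $|C|=\infty$. If $f$ is bounded, then uniformly in $Q$,

$$\mathrm{MISE}(n,Q)=\sum_{C\in Q}\Big\{\int_C(f-f_C)^2+\frac{f_C}{n}\Big\}+O(n^{-1}). \tag{1.2}$$

We call the expression in braces the *cost* of $C$.

On the line, Kogure (1987) minimized MISE over all partitions into intervals and showed that locally equisized cells are asymptotically optimal. In the plane a cell has a shape as well as a size, and the shapes must fit together. We ask what takes the place of Kogure's equisized cells, and whether anything else does equally well.

Earlier work on bivariate histograms fixes the shapes in advance. Scott (1988) compared square, triangular and hexagonal meshes, and Hüsemann and Terrell (1991) studied rectangles of varying size. These give MISE of order $n^{-1/2}$. The closest results come from approximation theory. Kochurov (1995) and Davydov (2012) showed that step functions on $N$ thin convex cells approximate a smooth bivariate function to order $N^{-2/3}$. See Davydov, Kozynenko and Skorokhodov (2020) for extensions and for the sharpness of this order. It corresponds to MISE of order $n^{-4/7}$, but those results identify neither the best constant nor the best cells.

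Our theorems are counterparts of the hexagon theorem of Fejes Tóth (1953) on sums of moments and of its stability version in Gruber (2001). There the best hexagon happens to tile. Here we have to account for what a cell gains at the expense of its neighbours.

Put

$$J:=f_x^2f_{yy}-2f_xf_yf_{xy}+f_y^2f_{xx}.$$

For a unit square $\Delta$ of the integer grid, let $M_\Delta$ be the supremum over $\Delta\cap I$ of the absolute values of $f$ and its derivatives of orders one and two. We use the following conditions:

(C.1) $f$ is twice continuously differentiable on $I$;

(C.2) $\sum_\Delta M_\Delta^{10/7}<\infty$;

(C.3) $G:=\{z\in\operatorname{int}I: f(z)>0,\ J(z)\ne0\}$ is not empty.

Condition (C.2) follows from (C.1) when $I$ is bounded. The bivariate normal and Cauchy densities satisfy all three conditions.

## 2. Asymptotic behaviour of MISE and of the cells

Define positive numbers $w$ and $b$ by $b^2/w^2=(45-\sqrt{1545})/120$ and the second of the equations

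$$2w^4-45w^2b^2+60b^4=0,\qquad w^4+9w^2b^2+9b^4=36. \tag{2.1}$$

The first equation then holds too. Numerically, $w\approx2.233253$ and $b\approx0.486449$. Put

$$\lambda:=\tfrac87w^2b,\qquad \nu(z):=(2\lambda^2)^{-2/7}f(z)^{4/7}|J(z)|^{2/7}.$$

The constant $(2\lambda^2)^{-2/7}$ is $0.4580\ldots$, and $\nu$ is integrable by (C.2).

**THEOREM 1.** *Under* (C.1) *and* (C.2),

$$\inf_{Q\in\mathscr P}\mathrm{MISE}(n,Q)=n^{-4/7}\int_I\nu+o(n^{-4/7}). \tag{2.2}$$

For the standard normal density the leading term is about $0.144\,n^{-4/7}$, against $0.163\,n^{-1/2}$ for the best square mesh. We split the theorem into two propositions. The harder one is the lower bound.

**PROPOSITION 1.** *Under* (C.1) *and* (C.2),

$$\liminf_{n\to\infty}n^{4/7}\inf_{Q\in\mathscr P}\mathrm{MISE}(n,Q)\ge\int_I\nu .$$

The partitions that attain this bound rest on three facts.

(i) *Near a point of $G$, the density is a rescaled copy of $u(x,y):=y+x^2$.* At $z\in G$ let $g:=|\nabla f|$, and let $\kappa:=|J|/g^3$ be the curvature of the level curve. Let $(e_1,e_2)$ be the positively oriented orthonormal frame in which $e_2$ is normal to that curve and points away from its centre of curvature. Put

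$$s:=\Big(\frac{8f}{\lambda ng^2\kappa^3}\Big)^{1/7},\qquad t:=\frac{\kappa s^2}{2},\qquad \Phi_{n,z}(x,y):=z+sxe_1+tye_2 .$$

By Taylor's formula, uniformly for bounded $(x,y)$ and for $z$ in compact subsets of $G$,

$$f\circ\Phi_{n,z}=f(z)\pm gt\,(u+o(1)). \tag{2.3}$$

The scales have been chosen so that

$$(gt)^2=n^{-4/7}\nu(z),\qquad f(z)/n=\lambda\,(gt)^2st. \tag{2.4}$$

(ii) *The model is homogeneous.* The area-preserving affine map

$$\tau_{\xi,\upsilon}(x,y):=(x+\xi,\ y-2\xi x-\xi^2+\upsilon)$$

adds $\xi$ to $x$ and $\upsilon$ to $u$. We call it a *shift*.

(iii) *Shifts of a trapezoid tile the plane.* Put $D:=wb$, $p:=(w-b)/2$, $q:=(w+b)/2$ and

$$T:=\{(x,y):0\le y\le\min(2D,\ w^2+D-2w|x|)\}.$$

This isosceles trapezoid has parallel sides $2q$ and $2p$, with $p/q=0.6422\ldots$. The sets $T_{ij}:=\tau_{iw,jD}T$, for integers $i,j$ with $i+j$ even, tile the plane. Indeed, on a vertical line with $|x|<p$ they occupy the $u$-intervals between the points $x^2+jD$, $j$ even. For $p<x<q$ they occupy the intervals between these points and the interlacing points $(x-w)^2+jD$, $j$ odd. Shifts give the other vertical lines.

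Like Kogure, we now divide twice. Let $U\subset G$ be a finite union of closed dyadic squares, and let $L$ be large.

*Step 1.* Cut $U$ into squares with side of order $n^{-1/14}$. For each square take $s,t,e_1,e_2$ at its centre, and cover the square by strips of width $Ls$ parallel to $e_2$. Mark the left edge of each strip at intervals $L^2t$. Through each mark draw the tangent to the level curve across the strip. This produces quadrilaterals, called *blocks*. The lower left vertex of a block is its *base point*.

*Step 2.* Divide the block with base point $z$ by the tiling $\{\Phi_{n,z}(T_{ij})\}$, and intersect the pieces with the square.

Cruder cells suffice on the rest of $I$, and we obtain the matching upper bound.

**PROPOSITION 2.** *Under* (C.1) *and* (C.2),

$$\limsup_{n\to\infty}n^{4/7}\inf_{Q\in\mathscr P}\mathrm{MISE}(n,Q)\le\int_I\nu .$$

Our second theorem says that this pattern is forced. The three shorter sides of $T=T_{00}$ are covered by $T_{-1,1}$, $T_{02}$ and $T_{11}$. Call a cell $C\in Q$ *$\eta$-regular* if there are $z\in G$ and cells $C_{00}=C$, $C_{-1,1}$, $C_{02}$, $C_{11}$ of $Q$ such that, for all four indices,

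$$|C_{ij}\,\triangle\,\Phi_{n,z}(T_{ij})|\le\eta\,|\Phi_{n,z}(T)|. \tag{2.5}$$

**THEOREM 2.** *Assume* (C.1)–(C.3), *and let $Q_n\in\mathscr P$ satisfy $n^{4/7}\mathrm{MISE}(n,Q_n)\to\int_I\nu$. Then, for each $\eta>0$, the part of $G$ not covered by $\eta$-regular cells of $Q_n$ has $F$-probability tending to zero. The same holds along subsequences.*

**COROLLARY.** *Assume* (C.1)–(C.3). *If every cell of $Q_n\in\mathscr P$ is a triangle or is centrally symmetric, then $\liminf n^{4/7}\mathrm{MISE}(n,Q_n)>\int_I\nu$.*

Thus triangles, parallelograms and affinely regular hexagons are suboptimal, however their sizes and orientations are adapted to $f$. As in Kogure's theorem, the partitions here may depend on $f$ and $n$ but not on the sample.

## 3. Proofs

For a convex body $K$ let $m_K$ be the mean of $u$ over $K$, and put $V(K):=\int_K(u-m_K)^2$. By (2.3) and (2.4), the rescaled cost of a cell is $V(K)+\lambda$. The main task is to show that the gain $|K|-V(K)$ is at most $\lambda$ on average over a partition.

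We write the gain as an integral along the bottom and top of $K$, and credit the contribution of the top to the cells above. Each cell is then left with a one-dimensional problem, solved in Lemmas 1–3. Lemma 4 adds up the results. All decimals below come from evaluating the displayed elementary formulas.

Integration over $T$ gives

$$|T|=2w^2b,\qquad m_T=\frac{w^2+12wb-3b^2}{12},\qquad \frac{V(T)}{|T|}=\frac{w^4+45w^2b^2-15b^4}{180}=\frac37,$$

the last equality by (2.1). Hence

$$V(T)+\lambda=|T|. \tag{3.1}$$

Define

$$r_1:=\frac{w^2+3b^2}{6}-\frac D2,\qquad r_2:=r_1+D,\qquad r_0:=-r_1-r_2,\qquad c_i:=iD-m_T\quad(i=0,1,2).$$

Then $c_0+q^2=c_1+p^2=r_1$ and $c_1+q^2=c_2+p^2=r_2$. Numerically,

$$D\approx1.086364,\quad r_1\approx0.406371,\quad r_2\approx1.492735,\quad c_1\approx-0.356460,\quad c_2\approx0.729904 .$$

Let $P(s):=(s-r_0)(s-r_1)(s-r_2)/3$. The second equation in (2.1) says that $r_1^2+r_1r_2+r_2^2=3$, so $P'(s)=s^2-1$. Put

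$$\alpha:=-P\,1_{[r_1,r_2]},\qquad \beta:=P\,1_{[r_0,r_1]},$$

$$A(c):=\int_0^\infty\alpha(c+x^2)\,dx,\qquad B(c):=\int_0^\infty\beta(c+x^2)\,dx .$$

Both $\alpha$ and $\beta$ are nonnegative. The function $\alpha$ is 2-Lipschitz, is concave on $[r_1,r_2]$, and has maximum $\alpha(1)<0.2827$.

Let $u_K^-(x)$ and $u_K^+(x)$ be the values of $u-m_K$ at the bottom and top of the vertical section of $K$ at $x$. Then

$$|K|-V(K)=\int\big\{P(u_K^-)-P(u_K^+)\big\}\,dx. \tag{3.2}$$

For $K=T$ we have $u_T^-=c_0+x^2$. Also $u_T^+=c_2+x^2$ for $|x|\le p$, and $u_T^+=c_1+(w-|x|)^2$ for $p\le|x|\le q$. So (3.1) becomes

$$B(c_0)+A(c_1)+A(c_2)=\lambda/2. \tag{3.3}$$

We also need the identities

$$B'(c_0)=A'(c_2)=-\theta,\qquad A'(c_1)=2\theta,\qquad \theta:=\frac{b^3(5w^2+12b^2)}{180}\approx0.017763. \tag{3.4}$$

To check them, note that $-B'(c_0)$, $A'(c_1)$ and $A'(c_2)$ are the integrals of $1-(c_i+x^2)^2$ over $[0,q]$, $[p,q]$ and $[0,p]$, respectively. Replace $1$ by $(w^4+9w^2b^2+9b^4)/36$ and expand. The three integrals become $\theta+\zeta$, $2\theta$ and $-\theta+\zeta$, where $\zeta=w(2w^4-45w^2b^2+60b^4)/180=0$.

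**LEMMA 1.**

(a) *For $|s|\le0.2$, $B(c_0+s)\le B(c_0)-\theta s-0.7s^2$. For $|s|\ge0.2$, $B(c_0+s)\le B(c_0)-0.02$.*

(b) *For $c_2+s\in[0.31,1.13]$, $A(c_2+s)\le A(c_2)-\theta s-0.4s^2$. Outside that interval, $A\le0.134$.*

(c) *For $c_1+s\le0.31$, $A(c_1+s)\le A(c_1)+2\theta s+\mu s^2$, where $\mu=0.023$ if $s\le0$ and $\mu=0.047$ if $s>0$. For $s\le-0.5$, $A(c_1+s)\le0.076$.*

*In particular, $B\le B(c_0)+0.0002$ and $A\le0.2003$.*

**PROOF.** Let $\Psi_r(y):=0$ for $y\le0$, and for $y>0$ let

$$\Psi_r(y):=\tfrac23(1-r^2)y^{3/2}+\tfrac8{15}ry^{5/2}-\tfrac{16}{105}y^{7/2}.$$

Expanding $P$ at its roots gives

$$A(c)=\Psi_{r_1}(r_1-c)-\Psi_{r_2}(r_2-c),\qquad B(c)=\Psi_{r_1}(r_1-c)\quad(\text{the latter for }c\ge r_0).$$

We record the following values.

| $c$ | $c_1-0.5$ | $c_1$ | $0.31$ | $r_1$ | $c_2$ | $1.13$ |
|---|---|---|---|---|---|---|
| $A(c)$ | 0.07558 | 0.08926 | 0.13350 | 0.15150 | 0.20001 | 0.12018 |

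For $c<r_1$ we have $A(c)=\frac12\int\alpha(s)(s-c)^{-1/2}ds$, so all derivatives of $A$ are positive there. Likewise $B$ increases for $c<r_0$. The quadratic $\Psi_r'(y)/\sqrt y=1-r^2+\frac43ry-\frac8{15}y^2$ changes sign once on $(0,\infty)$ if $r=r_1$, and once on $(0,D)$ if $r=r_2$. Hence $A$ and $B$ are unimodal. Moreover,

$$\Psi_r''(y)=\tfrac12(1-r^2)y^{-1/2}+2ry^{1/2}-\tfrac43y^{3/2}.$$

For (a), $\Psi_{r_1}''$ decreases on $[1,\infty)$ and is less than $-1.4$ at $q^2-0.2$. Apply Taylor's formula, (3.4) and unimodality.

For (b), $A''$ is convex on $[r_1,r_2)$. Therefore so is

$$\frac{A(c_2+s)-A(c_2)+\theta s}{s^2}=\int_0^1(1-v)A''(c_2+vs)\,dv,$$

as a function of $c_2+s$. At $c_2+s=r_1$ and $1.13$ the quotient is below $-0.51$ and $-0.45$. This proves the inequality on $[r_1,1.13]$. At $0.31$ the quotient is below $-0.41$, and convexity of $A$ gives the inequality on $[0.31,r_1]$. Unimodality gives the rest.

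For (c), the quotient $\{A(c_1+s)-A(c_1)-2\theta s\}/s^2$ is increasing. Its limit at $s=0$ is $A''(c_1)/2<0.0221$, and its value at $c_1+s=0.31$ is less than $0.0464$. The last assertion of (c) follows from the table. □

By (3.3) and the table,

$$\lambda/2>B(c_0)+0.2892. \tag{3.5}$$

**LEMMA 2.** *Let $0=\xi_0\le\dots\le\xi_k$, let $a_1,\dots,a_k$ be real, and put*

$$S:=\sum_{i=1}^k\int_{\xi_{i-1}}^{\xi_i}\alpha(a_i+x^2)\,dx .$$

*Then $S\le0.2148\sqrt{k-0.1}$. If $k=2$ and $a_1,a_2\ge0.31$, then $S\le0.2782$.*

**PROOF.** The $i$th integrand is positive on a subinterval, of length $h_i$ and midpoint $\bar x_i$, say. Suppose $h_i>0$, and let $x$ be uniform on this subinterval. Then $a_i+x^2$ has mean $\bar s\in[r_1,r_2]$, variance

$$v_i=h_i^2\bar x_i^2/3+h_i^4/180,$$

and third central moment $\bar x_i^2h_i^4/15+h_i^6/3780\ge0$. Since $h_i^2\le2h_i\bar x_i\le D$, we have $v_i\le4D^2/45<0.105$. On $[r_1,r_2]$, $\alpha(s)=\alpha(1)-(s-1)^2(s+2)/3$. So the mean of the integrand is at most

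$$\alpha(1)-0.8(\bar s-1)^2-\bar sv_i\le\alpha(1)-v_i+v_i^2/3.2\le0.2827-0.967v_i .$$

Slide the subintervals to the left until they are consecutive intervals $[y_{i-1},y_i]$, with $y_0=0$ and $y_k=Z:=\sum h_i$. This does not increase any $v_i$. Put $Y_i:=y_i^{5/3}-y_{i-1}^{5/3}$. Concavity of $x^{2/3}$ gives $Y_i\le\frac53h_i\bar x_i^{2/3}$, so $h_iv_i\ge0.072Y_i^3$. For the first interval, $h_1v_1=\frac4{45}Y_1^3=0.072Y_1^3/0.9^2$. Hölder's inequality now gives $\sum h_iv_i\ge0.072Z^5/(k-0.1)^2$, and therefore

$$S\le0.2827Z-0.0696Z^5/(k-0.1)^2 .$$

Maximizing over $Z$ proves the first assertion. In the second, $Z\le\sqrt{r_2-0.31}<1.088$. The right side is increasing on $[0,1.088]$ and is less than $0.2782$ at $1.088$. □

Next we put a price on the ends of cells. Let $\varphi$ be the odd function which equals $\theta s-0.015s^2$ for $0\le s\le\theta/0.03=0.592\ldots$ and is constant thereafter. It is nondecreasing, with maximum $\varphi^*<0.0053$. Put

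$$\psi(d):=0.088+\varphi^*-\varphi(d-D).$$

Then $\psi$ is nonincreasing, $0.088\le\psi\le0.0986$, and $\psi(d)=0.088$ for $d\ge D+0.6$.

**LEMMA 3.** *Let $0=x_0\le\dots\le x_k$, $k\ge1$, and let $d_1,\dots,d_k$ be real. Let $l$ be continuous on $[0,x_k]$ and least at $0$, with $l(x)-x^2$ convex. Put*

$$\Gamma:=\int_0^{x_k}\{\beta(l)-\alpha(l)\}\,dx+\sum_{i=1}^k\int_{x_{i-1}}^{x_i}\alpha(l+d_i)\,dx+\psi(d_k)-\sum_{i<k}\psi(|d_{i+1}-d_i|).$$

(a) *The slack $\sigma:=\lambda/2-\Gamma$ is nonnegative. If $k\ne2$, then $\sigma\ge k/5000$.*

(b) *Suppose that $\sigma\to0$ along a sequence of such data with $l\le M$ for a fixed $M$. Then eventually $k=2$, and*

$$(x_1,x_2,d_1,d_2)\to(p,q,2D,D),\qquad l(x)\to c_0+x^2\ \text{locally uniformly on }[0,q).$$

**PROOF.** Put $c:=l(0)$ and $\xi(x):=\sqrt{l(x)-c}$. By convexity, at almost every $x$,

$$c\ge l(x)-xl'(x)+x^2\ge l(x)-l'(x)^2/4 .$$

Thus $\xi'\ge1$ almost everywhere, and the inverse function $x(\xi)$ is 1-Lipschitz. Let $S$ be the sum in Lemma 2 with $\xi_i:=\xi(x_i)$ and $a_i:=c+d_i$. Changing variables gives

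$$\Gamma\le B(c)+S+\psi(d_k)-\sum_{i<k}\psi(|d_{i+1}-d_i|). \tag{3.6}$$

*Case 1.* $k\ge3$. Lemma 2 gives $S\le0.3658+0.07(k-3)$. Hence

$$\Gamma-B(c_0)\le0.0002+S+0.0986-0.088(k-1)\le0.2886-0.018(k-3),$$

and (3.5) gives (a).

*Case 2.* $k=1$. Here $S\le A(a_1)$, and there are three possibilities.

- If $d_1\ge D+0.6$, then $\Gamma-B(c_0)\le0.0002+0.2003+0.088=0.2885$.
- If $|c-c_0|\ge0.2$, then $\Gamma-B(c_0)\le-0.02+0.2003+0.0986<0.28$.
- Otherwise $a_1<c_2-0.28$. Lemma 1(b) gives $A(a_1)\le0.175$, and again $\Gamma-B(c_0)<0.28$.

Each time (3.5) gives (a).

*Case 3.* $k=2$. By (3.5) we may assume $\Gamma>B(c_0)+0.2890$. Let $a^-\le a^+$ be $a_1,a_2$ in increasing order, and put

$$s_0:=c-c_0,\qquad s_1:=a^--c_1,\qquad s_2:=a^+-c_2 .$$

Since $\varphi$ is odd and nondecreasing, (3.6) implies

$$\Gamma\le B(c)+S+\varphi(s_0-s_1)+\varphi(s_2-s_1). \tag{3.7}$$

Hence $B(c)+S>B(c_0)+0.2784$ and $S>0.2782$. We also have $S\le0.2961$ by Lemma 2, and $S\le A(a^-)+A(a^+)$. Lemmas 1 and 2 therefore give, in turn,

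$$|s_0|<0.2,\qquad a^-<0.31,\qquad 0.31\le a^+\le1.13,\qquad s_1>-0.5 .$$

More precisely, $S\le A(a^-)+A(a^+)-\Omega$, where

$$\Omega:=\int_0^\infty\min\{\alpha(a^-+x^2),\alpha(a^++x^2)\}\,dx .$$

To bound $\Omega$ from below, put $v:=\max(s_1-s_2,0)\le D$ and suppose $v>0$. Substitute $y=r_2-a^+-x^2$. The range of $y$ contains $[0,v]$, because $r_2-a^+-v=r_1-a^->0$. On $[0,v]$ the two functions in the minimum are $\alpha(r_1+v-y)$ and $\alpha(r_2-y)$. By concavity, each is at least $(v/D)\,\alpha(r_2-yD/v)$. As $\int\alpha=D^3(r_1+r_2)/12$, we obtain

$$\Omega\ge\frac{D(r_1+r_2)\,v^2}{24\sqrt{r_2-a^+}}\ge\begin{cases}0.079v^2&\text{if }s_2<0,\\0.098v^2&\text{if }s_2\ge0.\end{cases} \tag{3.8}$$

This is trivially true for $v=0$ as well.

Let $\chi(s):=\varphi(s)-\theta s$. Insert Lemma 1 and (3.3) into (3.7). The linear terms cancel, leaving

$$-\sigma\le-0.7s_0^2+\mu s_1^2-0.4s_2^2-\Omega+\chi(s_0-s_1)+\chi(s_2-s_1). \tag{3.9}$$

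Suppose first that $-0.5<s_1\le0$. As $\chi'$ is $0.03$-Lipschitz, for every $s$,

$$\chi(s-s_1)\le-0.015s_1^2+0.03|s_1s|+0.015s^2\le-0.012s_1^2+0.09s^2 .$$

So the right side of (3.9) is at most $-0.61s_0^2-0.001s_1^2-0.31s_2^2$.

Suppose next that $s_1>0$. We have $\chi(s_2-s_1)\le0.015v^2$ and

$$\chi(s_0-s_1)\le0.015(s_1-s_0)^2\le0.0155s_1^2+0.465s_0^2 .$$

So the right side of (3.9) is at most

$$-0.235s_0^2+0.0625s_1^2-0.4s_2^2-(\Omega-0.015v^2).$$

If $s_2<0$, then $v\ge s_1$, and (3.8) gives $\Omega-0.015v^2\ge0.064s_1^2$. If $s_2\ge0$, then (3.8) gives $\Omega-0.015v^2\ge0.083v^2$. In that event $s_1\le v+s_2$, so the Cauchy–Schwarz inequality gives $0.083v^2+0.39s_2^2\ge0.068s_1^2$.

In all these situations,

$$\sigma\ge0.001(s_0^2+s_1^2+s_2^2). \tag{3.10}$$

This completes the proof of (a).

If $\sigma\to0$, then eventually we are in Case 3 and (3.10) applies. So $s_0,s_1,s_2\to0$, and the inequalities leading to (3.7) become equalities in the limit:

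$$S\to A(c_1)+A(c_2),\qquad \int\beta(l)\,dx\to B(c_0),\qquad \int\alpha(l)\,dx\to0 .$$

For $\xi\ge0$, the functions $\alpha(c_2+\xi^2)$ and $\alpha(c_1+\xi^2)$ are positive exactly on $[0,p)$ and $(p,q)$. The first limit therefore forces $a_1\to c_2$, $a_2\to c_1$, $\xi_1\to p$ and $\liminf\xi_2\ge q$.

The second limit gives $\int_0^{\xi_2}\beta(c+\xi^2)(1-x'(\xi))\,d\xi\to0$. Since $\beta(c_0+\xi^2)>0$ on $[0,q)$, we have $x(\xi)\to\xi$ locally uniformly there. This proves the convergence of $l$ and $x_1$, and shows that the length of $\{l\le r_1\}$ tends to $q$.

Finally, if $\{l>r_1\}=(x^*,x^*+h]$, then on that interval

$$r_1+(x-x^*)^2\le l(x)\le r_1+M(x-x^*)/h .$$

The third limit forces $h\to0$. Hence $x_2\to q$. □

For a family of convex bodies in the $(x,y)$-plane, define $\eta$-regularity as in (2.5), with a shift in place of $\Phi_{n,z}$.

**LEMMA 4.** *Let $R$ be a rectangle with sides parallel to the axes and horizontal side $W$. Let $\mathscr K$ be a finite family of convex bodies in $R$ with disjoint interiors, leaving an area $\omega$ uncovered. Put*

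$$\mathscr E:=\sum_{K\in\mathscr K}(V(K)+\lambda)+4\omega-|R|+2W .$$

(a) *$\mathscr E\ge\omega$.*

(b) *If $u$ varies by at most $M$ on each member of $\mathscr K$, then at most $C_{M,\eta}\mathscr E$ members fail to be $\eta$-regular. The constant depends only on $M$ and $\eta$.*

**PROOF.** By shrinking the bodies slightly, and halving $\eta$, we may assume that they are disjoint and that their extreme abscissae are all distinct. We use the vertical decomposition familiar from computational geometry.

The function $P-\beta+\alpha$ is nondecreasing, and $\beta\ge0$. Hence (3.2) gives

$$|K|-V(K)\le\int\{\beta(u_K^-)-\alpha(u_K^-)+\alpha(u_K^+)\}\,dx. \tag{3.11}$$

Say that $K$ is *directly above* $K'$ at $x$ if $K'$ is the first body met on moving down from $K$ along the vertical line at $x$. Put $d_K(x):=m_K-m_{K'}$. If no body is met, let $K'$ be a fictitious floor with $m_{K'}=0$.

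When $K'$ is a body, $u_K^-+d_K-u_{K'}^+$ is the length of the gap between the two. These gaps have total area at most $\omega$. At each $x$, at most one body has nothing above it. Since $\alpha$ is 2-Lipschitz and $0\le\alpha\le1$,

$$\sum_K\int\alpha(u_K^+)\,dx\le\sum_K\int\alpha(u_K^-+d_K)\,dx+2\omega+W. \tag{3.12}$$

Call an interior abscissa of $K$ a *switch* if the body beneath $K$ changes there. A switch occurs over the left or right end of a body $K'$. The change is between $K'$ and the body or floor beneath that end. So the jump of $d_K$ has absolute value $|\delta|$, where $\delta$ is the value of $d_{K'}$ at that end. Distinct switches correspond to distinct ends, and $0<\psi(|\delta|)\le\psi(\delta)$. Thus

$$\sum_{\text{ends}}\psi(\delta)-\sum_{\text{switches}}\psi(|\text{jump}|)\ge0. \tag{3.13}$$

Split the horizontal range of each $K$ into two halves at the point where $u_K^-$ is least, and measure $x$ outwards from that point. A switch at that point is assigned to one of the halves, and intervals of length zero are allowed. Each half carries data as in Lemma 3, with $l=u_K^-$ and with the $d_i$ the successive values of $d_K$. Let $\sigma(K)$ be the sum of the two slacks. Adding (3.11)–(3.13) gives

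$$\sum_K(|K|-V(K))\le\sum_K(\lambda-\sigma(K))+2\omega+W.$$

Equivalently,

$$\sum_K\sigma(K)+\omega+W\le\mathscr E. \tag{3.14}$$

This proves (a).

For (b), let $e(K)$ be the sum of the following quantities:

- $\sigma(K)$, and $\sigma(K')$ for every $K'$ that is somewhere directly above $K$;
- the area of the gaps between $K$ and those bodies;
- the length of the set of abscissae of $K$ at which nothing is above $K$.

By Lemma 3(a), a body $K'$ is directly above at most $4+5000\sigma(K')$ bodies. So (3.14) gives

$$\sum_K\min(e(K),1)\le5005\,\mathscr E. \tag{3.15}$$

Consider any sequence of bodies $K$, taken from families as in (b), with $e(K)\to0$. Apply shifts so that $u_K^-$ is least at $x=0$ and $m_K=m_T$. By Lemma 3(b), the range of $K$ tends to $[-q,q]$ and $u_K^-\to c_0+x^2$. The functions $u_K^+-x^2$ are concave and bounded. Along a subsequence, therefore, $u_K^+$ converges locally uniformly on $(-q,q)$ to a function $u^+$ with $u^+-x^2$ concave.

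Lemma 3(b) also applies to each body directly above $K$. The switches of such a body divide its range into three intervals, whose lengths tend to $b$, $2p$ and $b$. Apart from a set of vanishing length, the range of $K$ is a union of entire intervals of this kind, and the gaps over it have vanishing area. So the graph of $u^+$ consists of horizontal translates of the three complete arcs

$$c_1+\xi^2\ \ (p\le\xi\le q),\qquad c_2+\xi^2\ \ (|\xi|\le p),\qquad c_1+\xi^2\ \ (-q\le\xi\le-p).$$

The first rises from $r_1$ to $r_2$. The second begins and ends at $r_2$. The third falls from $r_2$ to $r_1$.

An interior point with $u^+=r_1$ would be a corner at which the slope jumps upward, contrary to concavity. Hence a rising arc can only come first, and a falling arc only last. The total length is $2q=2p+2b$, and $b<p$. It follows that there is exactly one arc of each kind, in the order displayed.

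Thus $u^+=u_T^+$, and $|K\triangle T|\to0$. Moreover, eventually there are exactly three bodies directly above $K$. Their minimum abscissae and means converge to those of $T_{-1,1}$, $T_{02}$ and $T_{11}$. If $e\to0$ for these three bodies as well, the same argument shows that they converge to those trapezoids.

Consequently there is $\varepsilon=\varepsilon(M,\eta)\in(0,1/5000)$ such that $K$ is $\eta$-regular whenever $e\le\varepsilon$ for $K$ and for all bodies directly above it. If $e(K)\le\varepsilon$, each body $K'$ directly above $K$ has $\sigma(K')\le\varepsilon$, and so is directly above at most three bodies. The number of irregular bodies is therefore at most $4\,\#\{K:e(K)>\varepsilon\}$. Now (3.15) proves (b). □

**PROOF OF PROPOSITION 1.** We may assume that $G$ is not empty. Fix $U$ and $L$, and form the blocks of Step 1.

Since $\nabla f$ is Lipschitz near $U$, the tangents at consecutive marks differ in direction by $O(t)$. Across a strip, their separation changes by $O(st)=o(t)$. So, for a block $\Pi$ with base point $z$, the vertices of $\Phi_{n,z}^{-1}(\Pi)$ converge to those of $[0,L]\times[0,L^2]$, uniformly over the blocks. In particular, $|\Pi|=stL^3(1+o(1))$. The blocks that cross the boundaries of their squares have total area $o(1)$, and we omit them in this proof.

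Let $Q$ be a partition of finite total cost. For $z\in C\in Q$ put

$$h_Q(z):=n^{4/7}\Big\{(f(z)-f_C)^2+\frac{f_C}{n|C|}\Big\}.$$

By (1.2), $n^{4/7}\mathrm{MISE}(n,Q)=\int h_Q+o(1)$.

Fix a block $\Pi$ and write $\Phi=\Phi_{n,z}$. For large $n$, the rectangle $R:=[1,L-1]\times[1,L^2-1]$ lies in $\Phi^{-1}(\Pi)$. Consider the closures $K$ of those sets $R\cap\Phi^{-1}(C)$, $C\in Q$, that have positive area. Let $\mathscr K$ consist of those with $V(K)<4|K|$ that do not meet $\partial R$. Each member of $\mathscr K$ comes from an entire cell, so $\mathscr K$ is finite. Let $\mathscr E_\Pi$ be the corresponding quantity in Lemma 4.

Every convex body has an affine image lying between concentric discs of radii 1 and 2, by John's theorem. Equivalence of norms on quadratic polynomials then gives

$$\max_K(u-m_K)^2\le\text{const}\cdot V(K)/|K|$$

with an absolute constant. So, if $V(K)<4|K|$, then $u$ varies on $K$ by at most an absolute constant $M$. Comparing $u$ at the ends and midpoint of a segment shows that such a $K$ has horizontal extent at most $2\sqrt M$. Its area is therefore at most $2M^{3/2}$, and its vertical extent is $O(L)$. Those of these bodies that meet $\partial R$ cover an area $O(L^2)$. All other bodies outside $\mathscr K$ satisfy $V(K)\ge4|K|$. Hence

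$$\sum_{\text{all }K}V(K)+\lambda\,\#\mathscr K\ge L^3+\mathscr E_\Pi-O(L^2), \tag{3.16}$$

with an absolute implied constant.

Choose $\varepsilon_n\to0$ to bound, on all blocks, both the error in (2.3) and the relative variation of $f$. If $|\tilde u-u|\le\varepsilon_n$, then for every constant $a$,

$$\int_K(\tilde u-a)^2\ge(1-\varepsilon_n)V(K)-\varepsilon_n|K| .$$

Together with (2.4) and (3.16), this gives, for large $n$,

$$\int_\Pi h_Q\ge\nu(z)\,st\,\{L^3-O(L^2)+\tfrac12\mathscr E_\Pi\}.$$

Summing over the blocks, we obtain, uniformly in $Q$,

$$n^{4/7}\mathrm{MISE}(n,Q)\ge(1-O(1/L))\int_U\nu+\tfrac12\sum_\Pi\nu(z)\,st\,\mathscr E_\Pi-o(1). \tag{3.17}$$

By Lemma 4(a), $\mathscr E_\Pi\ge0$. Let $n\to\infty$, then $L\to\infty$ and $U\uparrow G$. □

**PROOF OF PROPOSITION 2.** Write $\epsilon:=n^{-1/7}$. For a square $\Delta\subset I$, let $\Lambda_n(\Delta)$ be the infimum of the total cost over partitions of $\Delta$. We first show that, given $\eta>0$, every $z_0\in\operatorname{int}I$ has a neighbourhood in which every closed dyadic square satisfies

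$$\limsup_{n\to\infty}\epsilon^{-4}\Lambda_n(\Delta)\le\int_\Delta\nu+\eta|\Delta|. \tag{3.18}$$

*Case 1.* $z_0\in G$. Use Steps 1 and 2. A tile $T_{ij}$ meeting a rescaled block has horizontal extent $2q$ and vertical extent $O(L)$. So at most $(L^3+O(L^2))/|T|$ tiles meet that block. By (2.3), (2.4) and (3.1), any cell contained in one of these tiles costs at most $\epsilon^4\nu(z)\,st\,(|T|+o(1))$. Thus the left side of (3.18) is at most $(1+O(1/L))\int_\Delta\nu$. Let $L\to\infty$.

*Case 2.* $\nabla f(z_0)\ne0$ and $J(z_0)=0$. Form blocks as in Step 1, with strips parallel to $\nabla f(z_0)$ of width $\epsilon/\delta^2$, and with marks at intervals $\delta\epsilon^2$. Use the blocks, intersected with $\Delta$, as cells. Their number is $O(\delta\epsilon^{-3}|\Delta|)$. By Taylor's formula, $f$ varies on each by at most

$$\text{const}\cdot\epsilon^2\big(\delta+\delta^{-4}\sup_\Delta|J|\big)+o(\epsilon^2).$$

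Choosing first $\delta$ and then the neighbourhood small gives (3.18).

*Case 3.* $\nabla f(z_0)=0$. This includes the case $f(z_0)=0$. We use the slicing of Davydov (2012). Cut $\Delta$ into squares of side about $\delta\epsilon$. Slice each into strips of width $\epsilon^2/\delta^2$ orthogonal to the gradient at its centre, in any direction if that gradient is zero. There are again $O(\delta\epsilon^{-3}|\Delta|)$ cells. On each, $f$ varies by at most

$$\text{const}\cdot\epsilon^2\big(\delta^2+\delta^{-2}\sup_\Delta|\nabla f|\big),$$

and (3.18) follows as before.

By compactness and subdivision, any finite union $U'$ of closed dyadic squares in $\operatorname{int}I$ can now be partitioned at cost at most $\epsilon^4(\int_{U'}\nu+o(1))$.

It remains to partition $I\setminus U'$. Let $\Delta$ be a unit square of the integer grid. If $nM_\Delta<1$, take $\Delta\cap I$ as one cell. It costs at most $M_\Delta^{10/7}\epsilon^4+f_{\Delta\cap I}/n$. The variance terms of such cells with $\Delta\subset I$ add up to at most $1/n$.

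For the squares with $nM_\Delta<1$ that meet $\partial I$, we also need to bound the sum of $M_\Delta/n$. This is $O(1/n)$ if $I$ is bounded, and there are no such squares if $I=\mathbb R^2$. For the remaining domains we first cut off the far tail. Let $\Sigma_n$ be a square centred at the origin, made of grid squares, with side of order $n^{1/7}$. The set $I\setminus\Sigma_n$ is a union of at most four nonoverlapping convex sets, which we use as cells. Their total cost is at most $\int_{I\setminus\Sigma_n}f^2+O(1/n)$. To make the first term small, enlarge $\Sigma_n$ if necessary by the following recursive cutting.

Start from a square $\Sigma_n$ so large that $\int_{I\setminus\Sigma_n}f^2\le1/n$ and that it contains all grid squares with $nM_\Delta\ge1$. Call the latter *heavy*. Sweep $\Sigma_n$ by vertical cuts through the sides of the heavy squares, taking the squares in decreasing order of $M_\Delta$. At each step, cut the new heavy square out of the rectangle that contains it, and divide the remainder of that rectangle into at most four rectangles. Use the final rectangles, intersected with $I$, as cells in place of the individual squares with $nM_\Delta<1$.

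On these cells $f<1/n$. Their total bias is at most

$$\sum_{nM_\Delta<1}M_\Delta^2\le\epsilon^4\sum_{nM_\Delta<1}M_\Delta^{10/7}=o(\epsilon^4).$$

By (C.2) and dominated convergence, the number of heavy squares is $o(n^{10/7})$. So is the number of these cells, and each has variance term at most $n^{-2}$. Their total cost is therefore $o(\epsilon^4)$, whatever the domain $I$.

Finally, let $\Delta$ be heavy. Take a power of two $m$ with $(nM_\Delta)^{1/7}\le m<2(nM_\Delta)^{1/7}$, and cut $\Delta$ into $m^2$ squares. For large $n$, every unit square overlapping $U'$ is heavy, and this subdivision is compatible with $U'$. Slice each small square that meets $I$ and is not in $U'$ into strips of width $m^{-2}$, orthogonal to the gradient at one of its points in $I$. Intersect the strips with $I$. The cost per unit area of the small squares is at most

$$\text{const}\cdot(M_\Delta^2m^{-4}+M_\Delta m^3/n)\le\text{const}\cdot M_\Delta^{10/7}\epsilon^4 .$$

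By (1.2), (C.2) and dominated convergence,

$$\limsup_{n\to\infty}n^{4/7}\inf_Q\mathrm{MISE}(n,Q)\le\int_{U'}\nu+\text{const}\sum_\Delta M_\Delta^{10/7}\,|\Delta\cap I\setminus U'| .$$

Let $U'\uparrow\operatorname{int}I$. This proves Proposition 2, and with it Theorem 1. □

**PROOF OF THEOREM 2.** We may assume $\eta<1$. Apply (3.17) to $Q_n$. The hypothesis gives

$$\limsup_{n\to\infty}\sum_\Pi\nu(z)\,st\,\mathscr E_\Pi\le2\int_{G\setminus U}\nu+O(1/L)\int_I\nu. \tag{3.18}$$

Members of $\mathscr K$ have area at most $2M^{3/2}$. By Lemma 4, the part of $\Phi_{n,z}^{-1}(\Pi)$ not covered by $(\eta/2)$-regular members of $\mathscr K$ therefore has area at most $C_\eta\mathscr E_\Pi+O(L^2)$. Here $C_\eta$ depends only on $\eta$.

For large $n$ these members come from $\eta$-regular cells of $Q_n$. To see this, note that for fixed $L$ the shifts $\tau=\tau_{\xi,\upsilon}$ involved range over a bounded set. Put $z':=\Phi_{n,z}(\tau(0,0))$. Expanding $\nabla f$ at $z$ gives

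$$e_1(z')=e_1-\kappa s\xi e_2+o(s),\qquad e_2(z')=e_2+O(s).$$

The scales at $z'$ are $s(1+o(1))$ and $t(1+o(1))$, and $\kappa s^2=2t$. Hence $\Phi_{n,z}^{-1}\circ\Phi_{n,z'}-\tau\to0$ uniformly on bounded sets, and (2.5) holds at $z'$.

Let $G_n$ be the part of $G$ not covered by $\eta$-regular cells. Summing over the blocks and using (3.18), we obtain

$$\limsup_{n\to\infty}\int_{G_n}\nu\le C_\eta'\Big(\int_{G\setminus U}\nu+\frac1L\int_I\nu\Big),$$

where $C_\eta'$ does not depend on $U$ or $L$. So $\int_{G_n}\nu\to0$. Since $\nu>0$ on $G$ and $F$ is finite and absolutely continuous, $F(G_n)\to0$. The argument applies unchanged to a subsequence. □

**PROOF OF THE COROLLARY.** If the assertion failed, Theorem 1 would show that a subsequence of $Q_n$ satisfies the hypothesis of Theorem 2. Since $F(G)>0$, affine images of suitable cells would converge to $T$ in the area of the symmetric difference. Being convex, they would also converge in the Hausdorff metric. Then $T$ would be a triangle or centrally symmetric, and it is neither. □

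## References

DAVYDOV, O. (2012). Approximation by piecewise constants on convex partitions. *J. Approx. Theory* **164** 346–352.

DAVYDOV, O., KOZYNENKO, O. and SKOROKHODOV, D. (2020). Optimal approximation order of piecewise constants on convex partitions. *J. Complexity* **58**. arXiv:1904.09005.

FEJES TÓTH, L. (1953). *Lagerungen in der Ebene, auf der Kugel und im Raum.* Springer, Berlin.

GRUBER, P. M. (2001). Optimal configurations of finite sets in Riemannian 2-manifolds. *Geom. Dedicata* **84** 271–320.

HÜSEMANN, J. A. and TERRELL, G. R. (1991). Optimal parameter choice for error minimization in bivariate histograms. *J. Multivariate Anal.* **37** 85–103.

KOCHUROV, A. S. (1995). Approximation by piecewise constant functions on the square. *East J. Approx.* **1** 463–478.

KOGURE, A. (1987). Asymptotically optimal cells for a histogram. *Ann. Statist.* **15** 1023–1030.

SCOTT, D. W. (1988). A note on choice of bivariate histogram bin shape. *J. Official Statist.* **4** 47–51.
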